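# THE APPROXIMATION RATIO OF ONE-SHOT SPARSE+LOW-RANK PROJECTION AT SMALL RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse+low-rank projection lets a memory-limited client train a stand-in for a dense layer. SpaRFL computes this stand-in with one truncated SVD and one top-$k$ selection, but does not compare it with the best model of the same size. We make that comparison, without incoherence assumptions, in terms of the squared Frobenius norm that a projection removes. For an $m\times n$ layer with $k$ sparse entries and rank $r$, let $K=\min\{m,n,k,mn/k\}$. When $K\to\infty$ and $r=(\ln K)^{o(1)}$, the worst-case ratio between the optimal and the one-shot projection is
$$(1+o(1))\,\frac{\ln K}{\ln\ln K}.$$
This holds for both orders of the two steps, and the lower bound survives any number of alternating rounds. Assuming that a random subspace cannot be efficiently certified to contain no nearly sparse vector beyond the square-root barrier, we also show that at fixed rank no polynomial-time algorithm achieves ratio $o(\log n/\log\log n)$ on all $n\times n$ inputs. For arbitrary rank the one-shot ratio is $O(r+\log K)$, and some polynomial dependence on $r$ is necessary.

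## 1 INTRODUCTION

SpaRFL (Anonymous, 2026) trains a dense server model with clients that cannot hold its training state. Each round, the server replaces every linear layer by a sparse matrix plus a low-rank matrix. The replacement has to be immediate, so it is computed in one shot: one component is fitted to the layer and the other to what remains.

The resulting residual enters the stationarity bound of that paper (Theorem B.10). Propositions B.13 and B.14 there control it by a spectral tail, and the authors note that they make no claim of optimality over all decompositions. Two separate fits could be poor, because the best decomposition may have large components that cancel each other. Neither fit would detect such a pair.

This leaves a basic question: *How much does one-shot projection lose against the best feasible client model, and can an efficient algorithm recover the loss?*

We answer the first part sharply at small rank, and the second up to a constant factor under an average-case hypothesis. The loss comes from rectangles of different shapes. With a few sparse corrections, a single rank-one matrix can represent one rectangle of each aspect ratio, whereas the SVD spends a unit of rank on every rectangle.

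**Contributions.** (1) For $r=(\ln K)^{o(1)}$, we determine the approximation ratio of one-shot projection, including its leading constant. (2) We construct layers that fit the client budget almost exactly, yet lose almost all their energy under one-shot or alternating projection. On a quadratic objective, SpaRFL never recovers this loss. (3) Under a hypothesis on sparse vectors in random subspaces, we prove that at fixed rank the one-shot ratio, as a function of the dimension, is optimal among polynomial-time algorithms up to a constant. (4) We bound the ratio for every rank and show that it can be polynomial when the rank is large.

## 2 RELATED WORK

**Sparse+Low-Rank Approximation.** Robust PCA recovers a decomposition under incoherence conditions (Candès et al., 2011; Chandrasekaran et al., 2011). GoDec (Zhou & Tao, 2011) and OATS (Zhang & Papyan, 2025) alternate the two steps that SpaRFL performs once. The closest guarantee to ours is due to Tefagh et al. (2026, Theorem 4.14). They bound the energy removed by one greedy step when little of the low-rank component lies on the sparse support. We impose no such condition.

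**Masked Approximation.** Musco et al. (2021) study low-rank approximation with a known mask that hides few entries per row. They show that, outside a few rows, a low-rank matrix cannot concentrate on the hidden entries. Our upper bound uses this idea through the row reweighting of Cohen et al. (2015). We apply it separately at each scale of column degree, and prove that the number of scales is the true cost.

**Matrix Rigidity.** Sparse+low-rank matrices do not form a closed set (Kumar et al., 2014; Tanner et al., 2019). The standard example obtains two rank-one blocks from one unit of rank, and our construction extends it to arbitrarily many blocks. Our large-rank example adapts the interpolation method of Alman & Williams (2017).

**Sparse Vectors in Subspaces.** Mao & Wein (2021) study a vector of density $\rho$ planted in a random $d$-dimensional subspace of $\mathbb R^N$. They show that low-degree polynomials fail to detect it when $d\rho\gg\sqrt N$. Our hypothesis is a certification version of hardness in that regime.

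We know of no earlier determination of the one-shot ratio without incoherence, or of a computational lower bound matching it.

## 3 ONE-SHOT PROJECTION

### 3.1 Problem Formulation

Write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Let $1\le k\le mn$ and $1\le r\le\min\{m,n\}$. The feasible client models are
$$\mathcal M_{k,r}=\{S+L\in\mathbb R^{m\times n}:\ S\text{ has at most }k\text{ nonzero entries},\ \operatorname{rank}L\le r\}.$$
Throughout, $K=\min\{m,n,k,mn/k\}$. For a square layer with $k\ge n$, this is the inverse density of the sparse component.

The *gain* of an approximation $M$ to $W$ is $\|W\|^2-\|W-M\|^2$. Since $\mathcal M_{k,r}$ is closed under scaling, the supremum of the gain over $\mathcal M_{k,r}$ is $\nu_{k,r}(W)^2$, where
$$\nu_{k,r}(W)=\sup_{0\ne M\in\mathcal M_{k,r}}\frac{\langle W,M\rangle}{\|M\|}.\tag{1}$$
The function $\nu_{k,r}$ is a norm, and $\nu_{k,r}(W)\le\|W\|$.

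Let $\|W\|_{[k]}$ be the Euclidean norm of the $k$ entries of $W$ largest in magnitude. Let $\|W\|_{(r)}$ be the Euclidean norm of its $r$ largest singular values. These are the largest inner products of $W$ with a unit-norm matrix that is $k$-sparse or has rank at most $r$, respectively.

The *low-rank-first* projection takes a best rank-$r$ approximation of $W$ and adds a best $k$-sparse approximation of the remainder. The *sparse-first* projection reverses the order. Ties may be broken arbitrarily. For either order, write $g_{k,r}(W)$ for the gain and define
$$\Gamma(m,n,k,r)=\sup_{W\ne0}\frac{\nu_{k,r}(W)^2}{g_{k,r}(W)}.\tag{2}$$
Equivalently, $\Gamma$ is the least constant for which the one-shot output $p(W)$ always satisfies
$$\|W-p(W)\|^2\le\Big(1-\frac1\Gamma\Big)\|W\|^2+\frac1\Gamma\inf_{M\in\mathcal M_{k,r}}\|W-M\|^2.$$

Multiplication by a positive diagonal matrix preserves supports and ranks. All results therefore carry over to SpaRFL's activation-weighted error with positive weights, on replacing $W$ by $WD$.

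### 3.2 The Construction

Our unconditional and computational lower bounds at small rank both rest on the following identity.

**Lemma 1** (Chains of rectangles). *Let $\lambda\ge2$. For $0\le l<T$, suppose $u_l$ has at most $p\lambda^l$ nonzero entries and $v_l$ has at most $q\lambda^{T-1-l}$. Put $A=pq\lambda^{T-1}$. Then $\sum_lu_lv_l^\top$ is a limit of matrices $S+L$ in which $\operatorname{rank}L\le1$ and $S$ has at most $TA/(\lambda-1)$ nonzero entries.*

*Proof.* For $z>0$,
$$\Big(\sum_lz^lu_l\Big)\Big(\sum_lz^{-l}v_l\Big)^{\!\top}-\sum_{l<l'}z^{l-l'}u_lv_{l'}^\top=\sum_lu_lv_l^\top+\sum_{l>l'}z^{l-l'}u_lv_{l'}^\top.\tag{3}$$
The subtracted matrix has at most $\sum_{l<l'}A\lambda^{l-l'}\le TA/(\lambda-1)$ nonzero entries. The last sum vanishes as $z\to0$. □

Take $T$ all-ones rectangles on disjoint rows and columns, with $\lambda$ somewhat larger than $T$. The sparse correction is then smaller than a single rectangle. The one-shot projection captures about one rectangle, while (3) captures all $T$. The construction needs about $\lambda^T$ rows, which is the source of $\ln K/\ln\ln K$.

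## 4 RESULTS

**The Sharp Ratio.** Our main result shows that chains are asymptotically the worst case.

**Theorem 2** (Approximation ratio). *For either order of the one-shot projection:*

1. *For all parameters, $\Gamma=O(r+\log K)$, with an absolute constant.*
2. *If $K\to\infty$ and $r=(\ln K)^{o(1)}$, then $\Gamma=(1+o(1))\ln K/\ln\ln K$.*
3. *If $K\to\infty$ and $r\le(\ln K)^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\Gamma=\Theta_\epsilon(\ln K/\ln\ln K)$.*

In particular, at fixed rank and fixed sparse density, the ratio stays bounded as the layer grows. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Alternation and Federated Training.** Alternating projection repeatedly refits each component to $W$ minus the other. Neither this nor local training escapes our example.

**Theorem 3** (A layer that is not recovered). *Let $h\ge5$, $T\ge2$ and $\lambda\ge2rhT+1$ be integers with $\lambda^{T+1}\le K$. There is a nonzero $W\in\mathbb R^{m\times n}$ with the following properties.*

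1. *Both one-shot orders, followed by any number of alternating steps, return the same matrix $M_0$. Its gain is at most $(1+7/h)\,\nu_{k,r}(W)^2/T$.*
2. *We have $\|W-M_0\|^2\ge(1-3/T)\|W\|^2$, whereas $\inf_{M\in\mathcal M_{k,r}}\|W-M\|^2\le\|W\|^2/T$.*
3. *Give every client the budget $(k,r)$ and the loss $\frac12\|X-W\|^2$. Run SpaRFL from the minimizer $W$ with weight-space projection, reconstructed-model averaging, exact gradients and no weight decay, using SGD or Adam with zero initial moments. The server model equals $M_0$ after every round.*

The tangent-coverage assumption of SpaRFL's convergence theorem fails on this trajectory, so part 3 does not contradict that theorem.

**Larger Budgets.** Additional memory reduces the ratio at an explicit rate.

**Corollary 4** (Memory trade-off). *For all integers $\lambda\ge2$ and $b\ge1$, either order satisfies*
$$\nu_{k,r}(W)^2\le O\Big(1+\frac{\ln K}{b\ln\lambda}\Big)\,g_{4r\lambda k,\,br}(W),$$
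*with an absolute constant. Budgets exceeding the size of the matrix are capped.*

**Polynomial-Time Projections.** One might hope to do better by searching for chains directly. We show that this would require detecting hidden sparse vectors.

**Hypothesis 5** (Square-root barrier). *There is a constant $C\ge1$ with the following property. For $d=\lfloor N/\ln N\rfloor$ and $s=\lceil\sqrt N\ln^CN\rceil$, no randomized polynomial-time test does both of the following for all large $N$:*

- *accept an $N\times d$ standard Gaussian matrix with probability at least $2/3$;*
- *reject, with probability at least $2/3$, every $N\times d$ matrix whose column span contains a unit vector with at least half its squared norm on $s$ coordinates.*

Such a test would detect a planted vector of density $\rho=s/(2N)$. For large $C$, the product $d\rho$ then exceeds $\sqrt N$ by a large power of $\ln N$. This is the regime for which Mao & Wein (2021) give evidence of hardness. The hypothesis is unproved, and only Theorem 6 uses it.

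**Theorem 6** (Conditional optimality). *Assume Hypothesis 5. For every $\kappa\ge0$ there is $c>0$ such that the following holds. Fix $r\ge1$, and let $1\le b=b(n)\le\ln n$ be an efficiently computable integer. No randomized polynomial-time algorithm, for all large $n$ and all inputs $W\in\mathbb R^{n\times n}$ and $k$, returns with probability at least $2/3$ a decomposition with sparsity at most $\lceil\ln^\kappa n\rceil k$, rank at most $br$, and gain at least*
$$\frac{b\ln\ln n}{c\ln n}\,\nu_{k,r}(W)^2.$$

The case $\kappa=0$, $b=1$ matches Theorem 2, since $K\le n$. For $\kappa>1$, the bound matches Corollary 4 with $\lambda=\lceil\ln n\rceil$ whenever $b\le\ln n/\ln\ln n$. Under the hypothesis, an efficient algorithm that always reaches the optimal residual with polylogarithmically more sparse entries therefore needs rank $\Omega(r\log n/\log\log n)$ for infinitely many $n$. The proof is in Appendix C.

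**Large Rank.** Some restriction on the rank in Theorem 2 is necessary.

**Proposition 7** (Polynomial loss). *For infinitely many $n$ there are $k$ and $r$ such that both orders satisfy $\Gamma(n,n,k,r)\ge K/10$, with $K=\Omega(n^{0.188})$ and $K=\Omega(r^{0.23})$.*

**Limitations and Future Work.** Our results concern worst-case layers and a global support budget. They do not predict the residual on trained networks, and the asymptotic formula says little when $K$ is small, as it is in several of SpaRFL's experiments. At large rank a gap remains between $r^{0.23}$ and $r$. Appendix D shows that a polynomial improvement of the upper bound would improve the classical rigidity bound for every Hadamard matrix.

## 5 CONCLUSION

At small rank, the best sparse+low-rank model can capture $(1+o(1))\ln K/\ln\ln K$ times the energy captured by one SVD and one top-$k$ selection, and no more. Alternating the two steps leaves this worst case unchanged. Under Hypothesis 5 and at fixed rank, other polynomial-time methods can improve the ratio, as a function of the dimension, by at most a constant factor.

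---

# SUPPLEMENTARY MATERIAL

## A UPPER BOUNDS

We convert a decomposition with arbitrarily large components into a somewhat larger one with bounded components. Call $M=S+UV\in\mathcal M_{k,r}$ *generic* if every $r\times r$ minor of $U\in\mathbb R^{m\times r}$ is nonzero. Generic matrices are dense in $\mathcal M_{k,r}$, so the supremum in (1) may be restricted to them.

### A.1 Row reweighting

The first lemma is the reweighting of Cohen et al. (2015). We include a proof by the log-determinant potential familiar from radial isotropy.

**Lemma A.1** (Reweighting). *Suppose every $r\times r$ minor of $U\in\mathbb R^{m\times r}$ is nonzero, and let $\gamma>0$. There is a diagonal matrix $D$ with diagonal entries in $[0,1]$, at most $r/\gamma$ of them different from $1$, such that*
$$(DUz)_i^2\le\gamma\|DUz\|^2\qquad\text{for all }z\in\mathbb R^r\text{ and all }i.$$

*Proof.* If $m\le r/\gamma$, take $D=0$. Otherwise let $u_i^\top$ be the rows of $U$. For $t\in[0,\infty)^m$, define
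$$Q(t)=\sum_ie^{-t_i}u_iu_i^\top,\qquad f(t)=\ln\det Q(t)+\gamma\sum_it_i.$$
In the Cauchy–Binet expansion of $\det Q(t)$, keep only the term indexed by the $r$ smallest $t_i$. Their sum is at most $(r/m)\sum_it_i$. Hence $f(t)\ge(\gamma-r/m)\sum_it_i-C_U$ for a constant $C_U$, and $f$ attains its minimum.

At a minimizer, put $\tau_i=e^{-t_i}u_i^\top Q^{-1}u_i$. Since $\partial_if=\gamma-\tau_i$, we have $\tau_i\le\gamma$, with equality whenever $t_i>0$. Also $\sum_i\tau_i=r$, so at most $r/\gamma$ of the $t_i$ are positive. Set $D_{ii}=e^{-t_i/2}$. Cauchy–Schwarz gives $(DUz)_i^2\le\tau_i\,z^\top Qz=\tau_i\|DUz\|^2$. □

### A.2 Removing cancellation

**Lemma A.2** (Decomposition by degree). *Let $\lambda\ge2$, $0<\eta\le1/2$ and $J=1+\lceil\log_\lambda K\rceil$. Let $M=S+UV\in\mathcal M_{k,r}$ be generic, and let $\Omega$ be the support of $S$. There are a partition $Y_0,\dots,Y_{J-1}$ of the columns, row sets $X_0,\dots,X_{J-1}$, and a matrix $L'$ such that:*

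1. *$\operatorname{rank}L'\le Jr$ and $\|L'\|^2\le\|M\|^2/(1-\eta)$;*
2. *$M-L'$ is supported on $\Omega\cup\bigcup_j(X_j\times Y_j)$, and $\sum_j|X_j||Y_j|\le r(\lambda+1)k/\eta$;*
3. *on each $X_j\times Y_j$, the matrix $M-L'$ is the sum of a $k$-sparse matrix and a matrix of rank at most $r$.*

*Proof.* The *degree* of a column is its number of entries in $\Omega$. Set $d_0=k/n$, and $d_j=\lambda^j\max\{1,k/n\}$ for $j\ge1$. Let $Y_0$ contain the columns of degree at most $d_0$. For $j\ge1$, let $Y_j$ contain those with degree in $(d_{j-1},d_j]$.

Every degree is at most $\min\{m,k\}=K\max\{1,k/n\}$. Thus for $K>1$ the first $J$ classes cover all columns. Degrees are integers, so a column of $Y_j$ with $j\ge1$ has degree at least $d_j/\lambda$. Consequently,
$$\sum_jd_j|Y_j|\le k+\lambda k.\tag{4}$$

Apply Lemma A.1 with $\gamma=\eta/d_j$ to obtain $D_j$. Let $X_j$ be the set of rows that it changes, so $|X_j|\le rd_j/\eta$. Define $L'=D_jUV$ on the columns $Y_j$. On those columns $M-L'=S+(I-D_j)UV$. Together with (4), this proves parts 2 and 3 and the rank bound.

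Each column of $L'$ has at most an $\eta$ fraction of its squared norm on $\Omega$. Outside $\Omega$, every entry of $L'$ is at most the corresponding entry of $M$ in magnitude. Therefore $(1-\eta)\|L'\|^2\le\|M\|^2$.

Finally, suppose $K=1$, and let $Y_0$ contain all columns. If $m=1$ or $n=1$, take $L'=M$ and $X_0=\emptyset$. If $k=mn$, take $L'=0$ and let $X_0$ contain all rows. If $k=1$, take $L'=UV$ with the column meeting $\Omega$ replaced by its reweighted version from Lemma A.1 for $\gamma=\eta$. This last case requires two column classes, so **when $k=1$ we read $J$ as $2$**; the construction above then applies unchanged. □

We keep this convention below. It affects no asymptotic statement, and $J\le2+\log_\lambda K$ in all cases.

**Proposition A.3** (Norm comparison). *With $\lambda,\eta,J$ as above, put $a=\lceil1+r(\lambda+1)/\eta\rceil$. Every $W$ satisfies*
$$\nu_{k,r}(W)\le\frac{\|W\|_{(Jr)}}{\sqrt{1-\eta}}+(1+\sqrt2)\|W\|_{[ak]}\tag{5}$$
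*and*
$$\nu_{k,r}(W)\le\sqrt{\frac J{1-\eta}}\,\|W\|_{(r)}+4\sqrt{\frac{r\lambda}\eta}\,\|W\|_{[k]}.\tag{6}$$

*Proof.* Apply Lemma A.2 to a generic $M$ of unit norm. The matrix $M-L'$ is $ak$-sparse and has norm at most $1+\sqrt2$. Bounding $\langle W,L'\rangle$ and $\langle W,M-L'\rangle$ separately gives (5). For (6), use $\|W\|_{(Jr)}\le\sqrt J\|W\|_{(r)}$, $\|W\|_{[ak]}\le\sqrt a\|W\|_{[k]}$ and $a\le2r\lambda/\eta$. □

### A.3 Proof of the upper bounds in Theorem 2 and of Corollary 4

Let $P$ be the component fitted first, and put $R=W-P$ and $g=g_{k,r}(W)$. If the low-rank component is fitted first, then $g=\|P\|^2+\|R\|_{[k]}^2$ and $\|R\|_{(r)}\le\|P\|$. If the sparse component is fitted first, then $g=\|P\|^2+\|R\|_{(r)}^2$ and $\|R\|_{[k]}\le\|P\|$. In both cases,
$$\max\{\|P\|,\ \|R\|_{[k]},\ \|R\|_{(r)}\}\le\sqrt g.\tag{7}$$
Since $\nu_{k,r}(W)\le\|P\|+\nu_{k,r}(R)$, applying (6) to $R$ gives
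$$\sqrt\Gamma\le1+\sqrt{\frac{2+\log_\lambda K}{1-\eta}}+4\sqrt{\frac{r\lambda}\eta}.\tag{8}$$

Part 1 follows with $\lambda=2$ and $\eta=1/2$. For parts 2 and 3, choose
$$\eta=\frac1{\ln\ln K},\qquad\lambda=\frac{\ln K}{r(\ln\ln K)^3}.$$
These values are admissible for large $K$, and $r\lambda/\eta=o(\ln K/\ln\ln K)$. Hence $\Gamma\le(1+o(1))\ln K/\ln\lambda$. In part 2 we have $\ln\lambda=(1-o(1))\ln\ln K$, and in part 3 we have $\ln\lambda\ge(\epsilon-o(1))\ln\ln K$.

For Corollary 4, run the projection with budget $(4r\lambda k,br)$, so that (7) holds for this budget. Apply (5) to $R$ with $\eta=1/2$, for which $a\le4r\lambda$. Since $\|R\|_{(Jr)}^2\le\lceil J/b\rceil\|R\|_{(br)}^2$,
$$\nu_{k,r}(W)\le\Big(2+\sqrt2+\sqrt{2\lceil J/b\rceil}\Big)\sqrt{g_{4r\lambda k,\,br}(W)}.\qquad\square$$

## B UNCONDITIONAL LOWER BOUNDS

### B.1 Proof of Theorem 3

**Dimensions.** Put $K_0=\lambda^{T-1}$. Since $\lambda^2\ge16r^2h^2\ge64r^2h$, we have $64r^2hK_0\le K$. Therefore
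$$\Big\lfloor\frac m{4rK_0}\Big\rfloor\Big\lfloor\frac n{4rK_0}\Big\rfloor\ge\frac{mn}{64r^2K_0^2}\ge\frac{Kk}{64r^2K_0^2}\ge\frac{hk}{K_0}\ge1.$$
Start from $p=q=1$ and increase one of them by one at a time. Each step at most doubles $pq$. We thus find integers $p\le m/(4rK_0)$ and $q\le n/(4rK_0)$ for which $A=pqK_0$ satisfies
$$hk\le A\le2hk.$$

**The layer.** A *chain* is the direct sum of $T$ constant blocks of sizes $p\lambda^l\times q\lambda^{T-1-l}$, for $0\le l<T$. The entries are $1+1/h$ in block $0$ and $1$ in the other blocks. Let $B$ be the direct sum of $r$ chains, and let $L_0$ consist of their $r$ blocks with index $0$.

The matrix $B$ occupies at most $2rpK_0\le m/2$ rows and at most $n/2$ columns. The unused rows and columns meet in at least $mn/4\ge k$ positions. Let $S_0$ equal $2$ on $k$ of these positions and $0$ elsewhere. Set $W=B+S_0$.

**The projections.** The singular values of $B$ are $(1+1/h)\sqrt A$ with multiplicity $r$, followed by $\sqrt A$ and $0$. Those of $S_0$ are at most $2\sqrt k<\sqrt A$. Hence $L_0$ is the unique best rank-$r$ approximation of both $W$ and $W-S_0$. Likewise, $S_0$ is the unique best $k$-sparse approximation of both $W$ and $W-L_0$.

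Both orders and all further alternating steps therefore return $M_0=S_0+L_0$. Its gain is
$$4k+rA(1+1/h)^2\le rA(1+7/h).$$

**The optimum.** Apply Lemma 1 to each chain. The total sparse cost is at most $rTA/(\lambda-1)\le k$, so $B$ lies in the closure of $\mathcal M_{k,r}$. It follows that $\nu_{k,r}(W)^2\ge\|B\|^2\ge rTA$, which proves part 1. The optimal squared residual is at most $4k\le A$, and $\|W\|^2\ge rTA$. Since $1+7/h\le3$, part 2 follows.

**Training.** The gradient at $M_0$ is $E=L_0-B$. It vanishes on all rows and columns used by $S_0$ or $L_0$. For the SVD factors $L_0=UV$, this gives $EV^\top=0$ and $U^\top E=0$, and the gradient on the sparse support is zero as well. No client moves, so the average is $M_0$. Both projections also map $M_0$ to the pair $(S_0,L_0)$. Part 3 follows by induction. □

The example does not depend on unbounded precision. Taking $z=1/\lambda$ in (3) approximates $B$ with squared error $O(rTA/\lambda)$, using components whose entries are at most $K$ in magnitude.

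### B.2 Proof of the lower bounds in Theorem 2

Choose
$$h=\lceil\ln\ln K\rceil,\qquad\lambda=\lceil2rh\ln K\rceil+1,\qquad T=\lfloor\ln K/\ln\lambda\rfloor-1.$$
For large $K$ and $r\le\ln K$, these values satisfy the hypotheses of Theorem 3. Thus $\Gamma\ge(1-o(1))\ln K/\ln\lambda$. In part 2 we have $\ln\lambda=(1+o(1))\ln\ln K$, and in part 3 we have $\ln\lambda\le(2+o(1))\ln\ln K$. □

## C COMPUTATIONAL LOWER BOUND

We place a stretched copy of a subspace projector at every aspect ratio. A nearly sparse vector in the subspace then produces a chain. For a random subspace, we show that no sparse+low-rank matrix has comparable gain.

Throughout, $N$ is large, $\ell=\ln N$, and $C,d,s$ are as in Hypothesis 5.

### C.1 The reduction

Given $G\in\mathbb R^{N\times d}$, let $\Pi$ be the orthogonal projector onto its column span. Let $F$ be $\Pi$ with its diagonal set to zero. Both $\Pi$ and its diagonal part lie between $0$ and $I$, so $\|F\|_{\rm op}\le1$. Set
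$$n=N^2,\qquad a=\lceil\ln^\kappa n\rceil,\qquad\lambda=\lceil\ell^{2C+\kappa+3}\rceil,\qquad T=\lfloor\ell/\ln\lambda\rfloor,$$
$$K_0=\lambda^{T-1},\qquad k=K_0\lfloor N/(a\ell)\rfloor,\qquad p_l=\lambda^l,\qquad q_l=\lambda^{T-1-l}.$$
Let $W$ be the direct sum of $r$ copies of
$$\bigoplus_{l=0}^{T-1}K_0^{-1/2}\,\mathbf 1_{p_l\times q_l}\otimes F,\tag{9}$$
where $\mathbf 1_{p\times q}$ is the all-ones matrix. This uses at most $2rNK_0\le N^2$ rows and as many columns, and we pad it with zeros to size $n\times n$. Since $p_lq_l=K_0$, we have $\|W\|_{\rm op}\le1$.

### C.2 A sparse vector gives large gain

**Lemma C.1** (Completeness). *Suppose $\max_i\Pi_{ii}\le1/4$, and the span of $G$ contains a unit vector with at least half its squared norm on $s$ coordinates. Then $\nu_{k,r}(W)^2\ge rT/16$.*

*Proof.* Call the vector $v$, and let $u$ be its normalized restriction to those coordinates. Then $u^\top\Pi u\ge\langle u,v\rangle^2\ge1/2$, so $u^\top Fu\ge1/4$. Let $Z$ be obtained from $W$ by replacing $F$ with $uu^\top$ in every block. Then $\|Z\|^2=rT$ and $\langle W,Z\rangle\ge rT/4$.

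Apply Lemma 1 with $p=q=s$ to each of the $r$ copies. The total sparse cost is at most
$$\frac{rTs^2K_0}{\lambda-1}=O\Big(\frac{rNK_0}{\ell^{\kappa+2}}\Big)=o(k).$$
Hence $Z$ lies in the closure of $\mathcal M_{k,r}$, and (1) gives the claim. □

### C.3 A random subspace gives small gain

**Lemma C.2** (Random projectors). *If $G$ is standard Gaussian, then with probability $1-o(1)$:*

1. *$\Pi_{ii}\le16/\ell$ for all $i$;*
2. *$\|F_{I,\cdot}\|_{\rm op}\le5/\sqrt\ell$ for every row set $I$ with $|I|\le N^{3/4}$;*
3. *$F_{ij}^2\le9\ell/N$ for all $i,j$.*

*Proof.* A $p\times d$ standard Gaussian matrix has operator norm above $\sqrt p+\sqrt d+t$ with probability at most $e^{-t^2/2}$. For $p\ge d$, its least singular value is below $\sqrt p-\sqrt d-t$ with at most the same probability (Davidson & Szarek, 2001).

Take $t=\sqrt d/2$ and a union bound over row sets, using $N^{3/4}\ell=o(d)$. With probability $1-o(1)$, we obtain $\sigma_{\min}(G)\ge\sqrt N/2$ and $\|G_{I,\cdot}\|_{\rm op}\le2\sqrt d$ for all $|I|\le N^{3/4}$. Since $\Pi=G(G^\top G)^{-1}G^\top$,
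$$\|\Pi_{I,\cdot}\|_{\rm op}\le4\sqrt{d/N}\le4/\sqrt\ell.$$
Part 1 follows from $\Pi_{ii}=\|\Pi_{i,\cdot}\|^2$. Removing the diagonal adds at most $16/\ell\le1/\sqrt\ell$ to the operator norm, which gives part 2.

The vector $Fe_i$ has norm at most $1$. By rotational invariance, its direction is uniform in $e_i^\perp$. Each coordinate therefore exceeds $t$ in magnitude with probability at most $2e^{-(N-1)t^2/2}$. Take $t^2=9\ell/N$ and a union bound over all entries. □

**Lemma C.3** (Small rectangles). *On the event of Lemma C.2, $\|W\|_{[ak]}\le3$, and every submatrix $W_{X,Y}$ with $|X||Y|\le K_0N^{5/4}$ has operator norm at most $6/\sqrt\ell$.*

*Proof.* Each squared entry of $W$ is at most $9\ell/(NK_0)$, and $ak\le K_0N/\ell$. This proves the first claim.

The submatrix $W_{X,Y}$ is a direct sum of submatrices of the blocks in (9). We may therefore assume that it lies in a single block, of index $l$. Then $|X|/p_l\le N^{5/8}$ or $|Y|/q_l\le N^{5/8}$. Since $F$ is symmetric, it suffices to treat the first case.

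Let $x_i\in[0,1]$ be the fraction of the $p_l$ copies of row $i$ that belong to $X$. Keeping all columns of the block gives operator norm $\|\operatorname{diag}(\sqrt{x_i})F\|_{\rm op}$. Since $\sum_ix_i\le N^{5/8}$, the set $I=\{i:x_i>N^{-1/8}\}$ has at most $N^{3/4}$ elements. Thus
$$\|W_{X,Y}\|_{\rm op}\le\|F_{I,\cdot}\|_{\rm op}+N^{-1/16}\|F\|_{\rm op}\le6/\sqrt\ell.\qquad\square$$

**Lemma C.4** (Soundness). *On the event of Lemma C.2, $\nu_{ak,br}(W)^2\le C_0br$ for an absolute constant $C_0$.*

*Proof.* Put $k'=ak$ and $r'=br$, and let $M\in\mathcal M_{k',r'}$ be generic with unit norm. Apply Lemma A.2 with scale ratio $N^{1/5}$ and $\eta=1/2$. Since $n=N^2$, there are at most $11$ column classes. The matrix $L'$ has rank at most $11r'$ and norm at most $\sqrt2$, so
$$\langle W,L'\rangle\le\sqrt{22r'}.$$

Let $R=M-L'$, so that $\|R\|\le3$. The part of $R$ outside the rectangles $X_j\times Y_j$ is $k'$-sparse. By Lemma C.3, it contributes at most $9$ to $\langle W,R\rangle$.

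Each rectangle has area at most $2r'(N^{1/5}+1)k'\le K_0N^{5/4}$. The corresponding submatrix $W_j$ therefore satisfies $\|W_j\|_{(r')}\le6\sqrt{r'/\ell}$ and $\|W_j\|_{[k']}\le3$. Apply (6) to $W_j$ with scale ratio $2$ and $\eta=1/2$:
$$\nu_{k',r'}(W_j)\le6\sqrt{\frac{2(2+\log_2n)\,r'}\ell}+24\sqrt{r'}=O(\sqrt{r'}).$$
If a budget exceeds the size of $W_j$, the same bound holds directly, because one of the two norms then equals $\|W_j\|$.

By part 3 of Lemma A.2, the restriction of $R$ to the rectangle is feasible for $(k',r')$. It contributes at most $3\nu_{k',r'}(W_j)$. The rectangles are disjoint and there are at most $11$ of them, so $\langle W,M\rangle=O(\sqrt{r'})$. □

### C.4 Proof of Theorem 6

Suppose the algorithm exists. Given $G$, reject if some $\Pi_{ii}$ exceeds $1/4$. Otherwise run the algorithm on $(W,k)$, and reject exactly when it returns a decomposition within the budget $(ak,br)$ whose gain exceeds $C_0br$. This test takes time polynomial in $N$.

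By Lemmas C.2 and C.4, a Gaussian matrix is accepted with probability $1-o(1)$.

Now suppose that the span of $G$ contains a vector as in Hypothesis 5, and that the diagonal check has not already rejected. By Lemma C.1, with probability at least $2/3$ the returned gain is at least
$$\frac{b\ln\ln n}{c\ln n}\cdot\frac{rT}{16}=\frac{(1+o(1))\,br}{32c\,(2C+\kappa+3)}.$$
This exceeds $C_0br$ once $c$ is small enough in terms of $C$ and $\kappa$. The test then contradicts Hypothesis 5.

Finite precision causes no difficulty. The norm $\nu$ is $1$-Lipschitz in the Frobenius norm, so rounding $W$ to error $o(1)$ changes only the constants. □

## D LARGE RANK

**Proof of Proposition 7.** Let $q$ be a large multiple of $4$. Put $n=2^q$ and $v=\sum_{j\le q/4}\binom qj$. The binary entropy of $1/4$ is less than $0.812$, so $v\le n^{0.812}$. Index the Walsh–Hadamard matrix by $x,y\in\{0,1\}^q$. Writing $|x|$ for Hamming weight, $w=|x\oplus y|$ and $\mathrm i=\sqrt{-1}$, we have
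$$H_{xy}=(-1)^{\langle x,y\rangle}=\mathrm i^{|x|}\,\mathrm i^{|y|}\,\mathrm i^{-w}.$$

The range $q/4<w<3q/4$ contains at most $q/4$ integers of each parity. Interpolating on the two parities separately gives complex polynomials $P_0,P_1$ of degree less than $q/4$ such that $\mathrm i^{-w}=P_0(w)+(-1)^wP_1(w)$ throughout this range.

For fixed $y$, the quantity $w$ is affine in $x$. Each column of the matrix $(P_j(w))_{x,y}$ is therefore a multilinear polynomial in $x$ of degree less than $q/4$, and this matrix has rank at most $v$. Also $(-1)^w=(-1)^{|x|}(-1)^{|y|}$. Hence
$$L_{xy}=\operatorname{Re}\Big[\mathrm i^{|x|+|y|}\big(P_0(w)+(-1)^wP_1(w)\big)\Big]$$
has rank at most $4v$ and differs from $H$ in at most $2vn$ entries.

Take $r=4v$ and $k=2vn$. Then $\nu_{k,r}(H)^2=n^2$ and $K=n/(2v)$. For either order, the triangle inequality gives
$$g_{k,r}(H)\le5\max\{\|H\|_{[k]}^2,\|H\|_{(r)}^2\}=5\max\{k,rn\}.\tag{10}$$
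Therefore $\Gamma\ge n/(20v)=K/10$. Finally, $n/v\ge n^{0.188}\ge v^{0.23}$. □

**Interpretation.** Inequality (10) holds for every $n\times n$ Hadamard matrix and every budget. If such a matrix lies in $\mathcal M_{k,r}$, then $n^2\le5\Gamma\max\{k,rn\}$. A general bound $\Gamma\le r^{1-\epsilon}\operatorname{polylog}n$ would thus force $k\ge n^{(3+\epsilon)/2}/\operatorname{polylog}n$ at $r=\lfloor\sqrt n\rfloor$. That would improve the $\Omega(n^2/r)$ bound of Kashin & Razborov (1998) by a polynomial factor for all Hadamard matrices.
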